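# Minimax limits of sparse regression adjustment under blocking and rerandomization in a Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasso adjustment is known to reach the oracle variance in blocked and rerandomized experiments with $n$ units when $s$ of $p$ covariates are relevant and $s\log p=o(\sqrt n)$. This study determines how far any estimator can relax that condition under a given design. We condition on independent Gaussian covariates and use a Gaussian linear outcome model with known sparsity and noise level, $p\ge n^4$ and $s\log p=o(n)$.

With $M$ blocks, not knowing the relevant covariates costs as much, in minimax risk under bounded loss, as omitting an arbitrary variable of Euclidean norm $b=s\log p/\sqrt{n-M}$ noise standard deviations. This radius is correct up to a constant factor, and it is asymptotically exact if $\log p/\log n\to\infty$. The lower bound covers every design. The upper bound covers designs that do not use the high-dimensional covariates.

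For the latter designs, provided they balance their own few covariates, the oracle limit is attainable if and only if the leading $b^2$ eigenvalues of the assignment's second-moment matrix carry a vanishing share of its trace. Any design with $K$ assignments needs $s\log p=o(\sqrt{nK})$. Under overlap, stratified rerandomization with acceptance probability $p_a$ permits the oracle limit if $\min\{(s\log p)^2,\log(1/p_a)\}=o(n)$. An example shows that $o(n)$ cannot be replaced by any fixed fraction of $n$.

## 1 Introduction

Baseline covariates can improve a randomized experiment at two stages. In the design stage, blocking and rerandomization remove assignments that balance a few chosen covariates poorly (Morgan and Rubin, 2012; Wang et al., 2023). Carried to its limit, this practice keeps only the best assignment (Kasy, 2016). In the analysis stage, regression corrects the remaining imbalance, and the Lasso makes this possible when covariates outnumber units (Bloniarz et al., 2016).

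Zhu et al. (2025) analyzed the two stages together. They allowed arbitrary block sizes and unequal propensity scores, and showed that a Lasso-adjusted estimator has the same limit as an oracle that knows the adjustment coefficients. Their theorem fixes the rerandomization threshold and requires $s\log p=o(\sqrt n)$. It leaves open whether these two restrictions are related, that is, whether a stricter design reduces the number of relevant covariates that the analysis can handle.

Three lines of work bear on this question without settling it. First, sample splitting needs only a consistent outcome fit (Wager et al., 2016; Su et al., 2023; Lu et al., 2025), but it relies on designs with abundant independence. Second, for regression with independent rows, Cai and Guo (2017) showed that intervals for one coefficient have optimal length of order $n^{-1/2}+s\log p/n$ when the row covariance is unknown. The order is $n^{-1/2}$ when that covariance and the noise level are known; see also Javanmard and Montanari (2018). These results average over the regressors and involve no choice of design. Third, the theory of robust design explains how randomization protects against an unmodelled outcome component (Efron, 1971; Wu, 1981; Harshaw et al., 2024), but takes the size of that component as given. The results of Wang and Li (2022) on vanishing thresholds and the design lower bounds of Cytrynbaum (2026) do not concern sparse adjustment.

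We give a complete criterion within a Gaussian model. Specifically, we prove that the error left by the best sparse adjustment acts like an omitted variable of norm $s\log p/\sqrt{n-M}$, up to a constant that tends to one when $p$ is superpolynomial in $n$. In one direction, a sparse combination of the observed covariates can imitate any such variable. In the other, a procedure that redraws assignments from the design reduces the data to the omitted-variable problem, provided the design does not use the high-dimensional covariates. For these designs we derive a spectral criterion for oracle efficiency. We also find the exact minimax variance when $p$ is superpolynomial and $s\log p/\sqrt n\to\infty$. The condition of Zhu et al. turns out to be exactly what is needed for oracle efficiency at every rerandomization threshold. Beyond it, randomization is necessary even though the model is correct and every covariate is observed.

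Section 2 describes the setting, and Section 3 gives the procedure and the main theorems. Section 4 applies them to particular designs, and Section 5 discusses their scope. The proofs are in the Supplementary Material that follows the references.

## 2 Framework and notation

Section 2.1 specifies the experiment and the outcome model. Section 2.2 describes the designs, and Section 2.3 collects notation.

### 2.1 Randomized block experiments

There are $n$ units in $M$ blocks. Block $m$ has $n_{[m]}\ge2$ units, of which a fixed proportion $e_{[m]}\in(0,1)$ is treated. Pairs and other fine blocks are allowed. Put
$$\pi_{[m]}=\frac{n_{[m]}}n,\qquad \omega_{[m]}=\frac1{e_{[m]}(1-e_{[m]})},\qquad \bar\omega=\sum_m\pi_{[m]}\omega_{[m]},\qquad \nu=n-M.$$
An assignment $Z\in\{0,1\}^n$ determines the *contrast vector* $w$, with entries
$$w_i=\omega_{[m]}(Z_i-e_{[m]})/\sqrt{n\bar\omega},\qquad i\in[m].$$
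It has unit length, and the weighted difference in means equals $(\bar\omega/n)^{1/2}w^{\mathrm T}Y$.

Each unit has $k$ design covariates and $p$ further covariates, collected in the matrices $X_{\mathcal K}$ and $X$. Both are centered within blocks. The potential outcomes of unit $i\in[m]$ are
$$Y_i(z)=\mu_{[m]}+(z-e_{[m]})\,\tau\,\omega_{[m]}/\bar\omega+\sigma\,(x_{i,\mathcal K}^{\mathrm T}\beta+x_i^{\mathrm T}\gamma+\varepsilon_i),\qquad z=0,1,$$
where the $\varepsilon_i$ are independent $N(0,1)$ variables. The parameters $\mu_{[m]}$, $\tau$ and $\beta$ are unrestricted, $\|\gamma\|_0\le s$, and $s$ and $\sigma$ are known. The average treatment effect is $\tau$, and the effect is constant when the propensity scores are equal.

The block means of the observed outcomes are $\mu_{[m]}+\sigma\bar\varepsilon_{[m]}$ and are independent of the remaining data. We allow randomized estimators, so discarding these means changes no minimax risk. Identify the vectors that sum to zero in every block with $\mathbb R^\nu$, and write $w$, $X_{\mathcal K}$ and $X$ in these coordinates. The centered outcomes, divided by $\sigma$, are then
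$$y=tw+X_{\mathcal K}\beta+X\gamma+\xi,\qquad \xi\sim N(0,I_\nu),\tag{1}$$
where $t=\sqrt n\,\tau/\sigma_*$ and $\sigma_*^2=\sigma^2\bar\omega$.

An oracle that knows $(\beta,\gamma)$ estimates $t$ with error $w^{\mathrm T}\xi\sim N(0,1)$, whatever the design. Its variance for $\tau$ is $\sigma_*^2/n$. The quantity $\sigma_*^2$ is the variance formula in Theorem 1 of Zhu et al. (2025), evaluated with residual variances $\sigma^2$ and effects that are constant within blocks.

### 2.2 Stratified rerandomization and general designs

A *design* $D$ is any distribution on the assignments with the given proportions $e_{[m]}$. It may depend on the covariates. Given the covariates, $Z\sim D$ is independent of the errors. Put $\Sigma_D=E(ww^{\mathrm T})$, which has trace one.

Stratified randomization is the uniform design, and we denote its matrix by $\Sigma_0$. Stratified rerandomization conditions it on the event
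$$\mathrm{Ma}=w^{\mathrm T}X_{\mathcal K}(X_{\mathcal K}^{\mathrm T}\Sigma_0X_{\mathcal K})^{-1}X_{\mathcal K}^{\mathrm T}w\le a.$$
The threshold $a$ may vary with $n$, as long as the acceptance probability $p_a$ is positive.

We measure the concentration of a design by
$$F_D(x)=\max\{E(w^{\mathrm T}Aw):0\preceq A\preceq I,\ \operatorname{tr}A\le x\}.$$
This is the sum of the $x$ largest eigenvalues of $\Sigma_D$, interpolated linearly between integers.

### 2.3 Notation

Throughout,
$$L=s\log p,\qquad b=L/\sqrt\nu .$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathrm{TV}$ denotes total variation distance. A subscript $T\subset\{1,\dots,p\}$ selects entries of a vector or columns of a matrix. We write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, and $P_{\mathcal K}$ for the projection onto the columns of $X_{\mathcal K}$. The variable $\xi_0$ is standard normal and independent of everything else. Its density is $\phi$, its distribution function is $\Phi$, and its upper $\alpha/2$ quantile is $q_{\alpha/2}$.

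## 3 Sparsity, randomization, and the limits of adjustment

Section 3.1 introduces the comparison experiment. Section 3.2 constructs the reduction to it, and Section 3.3 states the theory.

### 3.1 Sparse adjustment from an omitted-variable perspective

For a loss function $\ell$, the minimax risk given the covariates is
$$R_X(D,\ell)=\inf_{\hat t}\ \sup_{t,\ \beta,\ \|\gamma\|_0\le s}E\{\ell(\hat t-t)\mid X\}.$$
The estimator may use $Z$, $y$, all the covariates and $D$.

We compare (1) with an experiment that has the same design but replaces the high-dimensional term by an arbitrary fixed vector:
$$y^\circ=tw+X_{\mathcal K}\beta+v+\xi,\qquad \|v\|\le r.\tag{2}$$
Let $R^\circ(D,\ell,r)$ be its minimax risk, with the supremum over $(t,\beta,v)$. For a single assignment, (2) is a regression with a norm-bounded nuisance term, of the kind studied by Armstrong et al. (2020).

An informal calculation suggests the radius $r=b$. For a unit vector $u$, about $\sqrt p$ columns of a Gaussian $X$ have inner product $\sqrt{\log p}$ with $u$. A coefficient of size $\sqrt{\log p/\nu}$ can just be concealed among that many candidates. Together, $s$ such coefficients move the mean outcome by $bu$.

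### 3.2 Adjustment with decoy assignments

To reduce (1) to (2), the estimation error must be small and nearly independent of the realized assignment. Cross-fitting cannot ensure this under a general design, because the assignment in one fold may determine the assignment in another. We instead draw decoy assignments from $D$ and fit $\gamma$ in a way that treats the true assignment and the decoys symmetrically.

**Algorithm 1 (Decoy adjustment).** Fix $\eta\in(0,1]$, and break ties by a fixed rule.

1. Put $J=\lceil b\sqrt L\,\rceil$ and $w_1=w$. Draw $w_2,\dots,w_J$ independently from $D$. Let $\mathcal V$ be the span of $w_1,\dots,w_J$ and the columns of $X_{\mathcal K}$, and put $\nu'=\nu-\dim\mathcal V$. Choose orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$ that depend only on $\mathcal V$. Let $G$ hold the coordinates of $X$ in $\mathcal V$, and let $(\tilde X,\tilde y)$ hold those of $(X,y)$ in $\mathcal V^\perp$.

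2. Let $\tilde\gamma$ minimize $\|\tilde y-\tilde X\gamma\|$ over $\|\gamma\|_0\le s$, and put
$$\hat\theta=\sqrt{\nu'}\,\tilde\gamma+\tilde X^{\mathrm T}(\tilde y-\tilde X\tilde\gamma)/\sqrt{\nu'}.$$

3. For $x\in\mathbb R^p$, define
$$Q_x(T)=\|x_T\|^2+\|G_T\|^2-2|T|\log p,\qquad Q_x(\emptyset)=0.$$
Put $\Psi(\mathcal A)=\max\{Q_{\hat\theta}(T):|T|\le s,\ T\cap\mathcal A=\emptyset\}$. Let $\hat{\mathcal A}$ minimize $\Psi(\mathcal A)+\eta|\mathcal A|\log p$ over $|\mathcal A|\le s$. Set $\hat\gamma=\hat\theta/\sqrt{\nu'}$ on $\hat{\mathcal A}$ and $\hat\gamma=0$ elsewhere.

4. Draw a fresh $\xi^*\sim N(0,I_\nu)$ and return
$$y^\circ=P_{\mathcal V}(y-X\hat\gamma)+(I-P_{\mathcal V})\xi^*.$$

Step 3 selects covariates for their association with both the outcome and the assignments. That idea comes from the double selection of Belloni et al. (2014). Here the two associations are added in squares, which gives the sharp radius.

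### 3.3 Theoretical properties

All limits are taken as $n\to\infty$. The blocks, the design, $s$ and $p$ may vary with $n$.

**Condition 1.** Before centering, the entries of $X$ are independent $N(0,1)$ variables, independent of the errors. The centered matrix $X_{\mathcal K}$ is nonrandom and has full column rank $k$, where $k\ge0$ is fixed.

**Condition 2.** $s\ge1$, $s\log p=o(n)$ and $p\ge n^4$.

**Condition 3.** The design does not depend on $X$. It may depend on the blocks and on $X_{\mathcal K}$ in any way.

Under Condition 1, the $\nu\times p$ matrix $X$ in (1) has independent $N(0,1)$ entries. The bound $p\ge n^4$ is needed only for the lower bounds, and Condition 3 only for the upper bounds. Stratified rerandomization satisfies Condition 3 at every threshold.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold, and consider measurable losses with values in $[0,1]$.*

*(i) Let $\kappa=1/16$ or, if $\log p/\log n\to\infty$, let $\kappa$ be any fixed number in $(0,1)$. There is a sequence $\epsilon_n\to0$ such that, with probability tending to one,*
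$$R_X(D,\ell)\ge R^\circ(D,\ell,\kappa b)-\epsilon_n$$
*simultaneously for all designs and all losses.*

*(ii) Suppose that Condition 3 also holds, and put $r=(1+6\eta)b$. There is $\epsilon_n(X)=o_p(1)$ with the following property. For every $(t,\beta,\gamma)$, the law of $(Z,y^\circ)$ from Algorithm 1, given $X$, is within total variation $\epsilon_n(X)$ of a mixture over $\|v\|\le r$ of the laws in (2), with the same $(t,\beta)$. Consequently, for all losses,*
$$R_X(D,\ell)\le R^\circ(D,\ell,r)+\epsilon_n(X).$$

Since part (i) is simultaneous over designs, it includes designs optimized after inspecting all $p$ covariates.

We say that *oracle efficiency is attainable* if some sequence of estimators satisfies
$$\sup_{t,\ \beta,\ \|\gamma\|_0\le s}\ \sup_x\Big|P\{\sqrt n(\hat\tau-\tau)/\sigma_*\le x\mid X\}-\Phi(x)\Big|=o_p(1).$$

**Theorem 2.** *Suppose that Conditions 1 and 2 hold.*

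*(i) For each $\alpha\in(0,1)$ there are $c_\alpha>0$ and $\epsilon_n\to0$ such that the following holds with probability tending to one. For every design and every estimator, the interval $\hat\tau\pm q_{\alpha/2}\sigma_*/\sqrt n$ has worst-case coverage at most*
$$1-\alpha-c_\alpha F_D(b^2)^2+\epsilon_n .$$

*(ii) If Condition 3 holds and $E\|P_{\mathcal K}w\|^2\to0$, then oracle efficiency is attainable if and only if*
$$F_D\Big\{\frac{(s\log p)^2}{n-M}\Big\}\longrightarrow0 .$$

Next, we quantify the loss when this criterion fails. For $\Gamma\succeq0$, let
$$V(w,\Gamma)=\inf\{u^{\mathrm T}(I+\Gamma)u:\ u^{\mathrm T}w=1,\ X_{\mathcal K}^{\mathrm T}u=0\},$$
with $\inf\emptyset=\infty$. This is the generalized least squares variance for $t$ when the errors have covariance $I+\Gamma$. For $B\ge1$, put
$$\rho_B(r)=\sup_{\Gamma\succeq0,\ \operatorname{tr}\Gamma\le r^2}E\min\{V(w,\Gamma),B\},\qquad \ell_B(x)=\min(x^2,B),\qquad \psi(B)=E\ell_B(\xi_0).$$

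**Theorem 3.** *Suppose that Conditions 1–3 hold, $\log p/\log n\to\infty$ and $b\to\infty$. For every fixed $B\ge1$,*
$$\psi(B)\rho_B(b)-o_p(1)\le R_X(D,\ell_{B^2})\le\rho_{B^2}(b)+o_p(1).$$

Because $\psi(B)\to1$, the two bounds meet as the truncation is removed. In this usual sense, the asymptotic minimax variance is $\sigma_*^2\lim_{B\to\infty}\lim_{n\to\infty}\rho_B(b)$ whenever the inner limits exist.

**Remark 1 (Conditioning).** The worst case over $\gamma$ is taken after $X$ is fixed, as in finite-population inference. Our risk is the design-based risk averaged over the errors. Each lower bound therefore also bounds the worst design-based risk over fixed populations. The upper bounds are claims about model (1) only.

**Remark 2 (Connection to Cai and Guo, 2017).** For a single assignment, (1) is a regression with fixed regressors, and $b$ corresponds to the familiar bias of order $s\log p/n$. Their lower bound also places weak coefficients on covariates correlated with the regressor of interest. Our construction uses chance correlations in the realized $X$ and works in all directions at once, which allows an arbitrary assignment distribution.

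**Remark 3 (Accidental bias).** Efron (1971) assessed a design by the largest eigenvalue of its assignment covariance. Theorem 2 involves the leading $b^2$ eigenvalues instead. An analyst who knows the design can regress out a few unfavorable directions, unless they contain a substantial part of the treatment contrast.

**Remark 4 (Computation).** Steps 2 and 3 are combinatorial searches and serve only to obtain the sharp constant. One may instead fit the Lasso to $(\tilde X,\tilde y)$ and keep its $s$ largest entries. With a penalty that is a sufficiently large multiple of $(\log p/\nu')^{1/2}$, (S3) below and Lemma 4.1 and Theorem 7.2 of Bickel et al. (2009) give $\|\hat\gamma-\gamma\|=O\{(L/n)^{1/2}\}$ with probability tending to one. By (S4), the radius is then $O(b)$, which suffices for Theorem 2(ii).

## 4 Illustrations

### 4.1 Designs with few assignments

**Corollary 1.** *Suppose that Conditions 1 and 2 hold and that the possible contrast vectors span at most $K$ dimensions. Then oracle efficiency requires*
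$$s\log p=o(\sqrt{nK}).$$
*If also Condition 3 holds, $k=0$, and $K\Sigma_D$ is a projection, this condition is sufficient, and*
$$\rho_B(b)=\min\Big\{B,\ 1+\frac{(s\log p)^2}{(n-M)K}\Big\}.$$

The first claim applies to any rule that retains $K$ assignments, including the $K$ best under any balance criterion. For bounded $K$, no estimator can improve on the sparsity condition of Zhu et al. (2025), including its logarithmic factor.

The second claim covers complete randomization of $K+1$ equal clusters within one block. It also covers pairs arranged in $K$ equal batches, with one fair coin per batch. As $K$ grows from one to order $n$, the boundary for $s\log p$ moves from $\sqrt n$ to $n$.

### 4.2 Stratified rerandomization

**Corollary 2.** *Suppose that Conditions 1 and 2 hold and that $c\le e_{[m]}\le1-c$ for a fixed $c>0$.*

*(i) Under stratified rerandomization with any sequence of thresholds, oracle efficiency is attainable if*
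$$\min\{(s\log p)^2,\ \log(1/p_a)\}=o(n).$$

*(ii) For every $\delta\in(0,1/4]$ there is a sequence of paired experiments, rerandomized on one bounded covariate, with $p_a\ge e^{-\delta n}$ for large $n$, in which oracle efficiency is attainable if and only if $s\log p=o(\sqrt n)$.*

Thus acceptance probabilities of the size used in practice allow the whole range $s\log p=o(n)$ in this model. A guarantee that covers every threshold must retain $s\log p=o(\sqrt n)$.

## 5 Discussion

A large sparse model leaves an error that no analysis can remove and that behaves like an omitted variable. Below $s\log p\asymp\sqrt n$ this variable is negligible. Above that level, the design must spread the treatment contrast over many more than $(s\log p)^2/(n-M)$ directions to average it out.

The results have four main limitations. The upper bounds assume Gaussian covariates and errors, known $s$ and $\sigma$, and the stated form of the treatment effects. They do not cover designs that use $X$. The exponent in $p\ge n^4$ has not been optimized. Finally, for polynomial $p$ we determine the radius only up to a constant, although this does not affect the criterion in Theorem 2.

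# Supplementary Material

Section A lists the standard results that we use and proves two auxiliary lemmas. Section B proves the theorems and corollaries, followed by the two main lemmas.

## A Some preliminary results

### A.1 Standard inequalities

**(F1)** Pinsker's inequality states that $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$. It gives $\mathrm{TV}\{N(v,I),N(v',I)\}\le\|v-v'\|$, and $\mathrm{TV}\{N(0,1),N(0,1+x)\}\le x$ for $x\ge0$.

**(F2)** The singular values of a $\nu'\times j$ standard Gaussian matrix, with $j\le\nu'$, lie within $\sqrt j+x$ of $\sqrt{\nu'}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** Under complete randomization with treated proportion $e$, $E\exp\{\sum_i(Z_i-e)x_i\}\le\exp(\sum_ix_i^2)$ for all real $x_i$. This follows from Lemma S3 of Zhu et al. (2025).

**(F4)** If $\mathcal C$ is a compact convex subset of a Euclidean space and $\mathcal F$ is a convex set of affine functions, then $\inf_{f\in\mathcal F}\sup_{\mathcal C}f=\sup_{\mathcal C}\inf_{f\in\mathcal F}f$ (Sion, 1958).

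### A.2 Approximation by a finite Gaussian mixture

The next lemma is a version of soft covering (Wyner, 1975; Hayashi, 2006).

**Lemma A1.** *Let $W_1,\dots,W_q$ be independent $N(0,I_d)$ vectors, and let $\hat P$ be the empirical law of $\gamma_0W_1,\dots,\gamma_0W_q$. Let $h\in(0,1]$, and suppose that*
$$\chi:=q^{-h}\exp\{d\gamma_0^2h(1+h)/2\}\le1/4.$$
*Then $E\,\mathrm{TV}\{\hat P*N(0,I),\,N(0,(1+\gamma_0^2)I)\}\le\sqrt\chi$.*

*Proof.* Let $f(x,W)$ be the density of $N(\gamma_0W,I)$ with respect to $N(0,(1+\gamma_0^2)I)$. Draw $x$ from the latter law, independently of $W\sim N(0,I)$.

When $d=1$, $f$ is the density of a bivariate normal law with respect to the product of its marginals. The squared correlation is $\varrho^2=\gamma_0^2/(1+\gamma_0^2)$. After standardization and rotation, $f$ is the product of the likelihood ratios of $N(0,1\pm\varrho)$ to $N(0,1)$. Their moments of order $1+h$ are $(1\pm\varrho)^{-h/2}(1\mp h\varrho)^{-1/2}$. For general $d$, therefore,
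$$Ef^{1+h}=(1-\varrho^2)^{-dh/2}(1-h^2\varrho^2)^{-d/2}\le(1+\gamma_0^2)^{dh/2}(1+h^2\gamma_0^2)^{d/2}\le q^h\chi .$$

Twice the expected total variation equals $E|q^{-1}\sum_jf(x,W_j)-1|$. Given $x$, the summands are independent with mean one. Split each at level $q$, and bound the lower part through its variance and the upper part through its mean. This gives
$$\{q^{-1}Ef^21(f\le q)\}^{1/2}+2Ef1(f>q)\le\sqrt\chi+2\chi\le2\sqrt\chi.\qquad\square$$

### A.3 A Bayes bound for the omitted-variable experiment

**Lemma A2.** *Let $\ell$ be even, nondecreasing on $[0,\infty)$ and valued in $[0,1]$, with $\ell(\pm\infty)=\sup\ell$. If $v\sim N(0,\Gamma)$, then*
$$R^\circ(D,\ell,r)\ge E\,\ell\{V(w,\Gamma)^{1/2}\xi_0\}-P(\|v\|>r).$$

*Proof.* Give $(t,\beta)$ an independent $N(0,SI)$ prior. The Bayes risk is at most $R^\circ(D,\ell,r)+P(\|v\|>r)$. The posterior law of $t$ is normal, with variance equal to the smallest mean squared error of a linear predictor:
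$$V_S=\min_u\{u^{\mathrm T}(I+\Gamma)u+S(u^{\mathrm T}w-1)^2+S\|X_{\mathcal K}^{\mathrm T}u\|^2\}.$$
The posterior mean is a Bayes estimator for such a loss, so the Bayes risk is $E\ell(V_S^{1/2}\xi_0)$.

The quantity $V_S$ increases with $S$ and is at most $V(w,\Gamma)$. If it stays bounded, the minimizers are bounded, and their limit points satisfy both constraints that define $V$. Hence $V_S\uparrow V(w,\Gamma)$. Let $S\to\infty$. $\square$

## B Proofs of theorems

### B.1 Proof of Theorem 1

We use two lemmas, proved in Sections B.5 and B.6.

**Lemma B1.** *Under the assumptions of Theorem 1(i), there is $\epsilon_n\to0$ such that the following holds with probability tending to one. For every $v$ with $\|v\|\le\kappa b$, there is a law $\Pi_v$ on $\{\gamma:\|\gamma\|_0\le s\}$ under which $X\gamma+\xi$ is within total variation $\epsilon_n$ of $N\{v,(1+\kappa L/\nu)I\}$, given $X$.*

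**Lemma B2.** *Let $\tilde X\in\mathbb R^{\nu'\times p}$, $G\in\mathbb R^{d\times p}$ and $\tilde\xi\in\mathbb R^{\nu'}$ have independent $N(0,1)$ entries. Suppose that $p\to\infty$, $d=o(L)$ and $L=o(\nu')$. Apply Steps 2 and 3 of Algorithm 1 to $\tilde y=\tilde X\gamma+\tilde\xi$. Then*
$$E\sup_{\|\gamma\|_0\le s}P\big\{\|G(\hat\gamma-\gamma)\|>(1+5\eta)L/\sqrt{\nu'}\ \big|\ \tilde X,G\big\}\to0.$$

**Part (i).** Fix $X$ in the event of Lemma B1, which involves no design or loss. Given an estimator for (1), apply it in (2) after adding independent $N\{0,(\kappa L/\nu)I\}$ noise to $y^\circ$. In both experiments, $Z$ is independent of the noise and of the draw from $\Pi_v$. Hence the new estimator's risk at $(t,\beta,v)$ is within $\epsilon_n$ of the $\Pi_v$-average of the original risk at $(t,\beta,\gamma)$. Taking suprema proves the claim.

**Part (ii), Step 1 (Form of the output).** The choice of $J$ gives $b^2/J\le(L/\nu)^{1/2}\to0$ and $J+k=o(L)$. In particular, $\nu'/\nu\to1$.

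Since $tw+X_{\mathcal K}\beta\in\mathcal V$, the vector $\tilde y$ does not involve $(t,\beta)$, and
$$y^\circ=tw+X_{\mathcal K}\beta+v+\xi',\qquad v=P_{\mathcal V}X(\gamma-\hat\gamma),\qquad \xi'=P_{\mathcal V}\xi+(I-P_{\mathcal V})\xi^*.$$
Given $X$ and $w_1,\dots,w_J$, the vector $v$ is a function of $(I-P_{\mathcal V})\xi$. Hence $\xi'\sim N(0,I)$ is conditionally independent of $v$.

**Step 2 (Size of $v$).** By Condition 3, $G$ and $\tilde X$ are independent standard Gaussian matrices given $\mathcal V$. Apply Lemma B2 along the least favorable sequence of dimensions $d\le J+k$, and average over $\mathcal V$. This gives
$$\epsilon_n'(X):=\sup_\gamma P(\|v\|>r\mid X)=o_p(1).$$
Replacing $v$ by $\bar v=v\,1(\|v\|\le r)$ changes the law of $(Z,y^\circ)$ by at most $\epsilon_n'(X)$.

**Step 3 (Near independence).** We use the individual-sample information argument of Bu et al. (2020). Work given $X$, put $\Xi=\bar v+\xi'$, and let $\mathcal I$ denote mutual information. Comparing with $N(0,I)$ and using convexity of relative entropy,
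$$\mathcal I(w_1,\dots,w_J;\Xi)\le E\|\bar v\|^2/2\le r^2/2.$$
The $w_j$ are independent, so $\sum_j\mathcal I(w_j;\Xi)$ is at most the left side. The conditional law of $\Xi$ depends on them only through $\mathcal V$, so the $J$ terms are equal.

By (F1), the law of $(w,\Xi)$ is therefore within $r/(2\sqrt J)$ of the product of its marginals. Under that product law, $(w,\,tw+X_{\mathcal K}\beta+\Xi)$ follows (2), with an independent $v$ distributed as $\bar v$. Since $w$ determines $Z$, the first claim holds with
$$\epsilon_n(X)=\epsilon_n'(X)+r/(2\sqrt J).$$
Applying any estimator for (2) to $(Z,y^\circ)$ gives the risk bound. $\square$

### B.2 Proof of Theorem 2

Write $F=F_D(b^2)\in(0,1]$.

**Part (i).** Take $\kappa=1/16$ and $\ell(x)=1(|x|>q_{\alpha/2})$. Let $A$ attain the maximum that defines $F$, and put $\Gamma=\lambda A$ with $0<\lambda\le1$. Since $(I+\lambda A)^{-1}\preceq I-\lambda A/2$,
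$$V(w,\Gamma)\ge\{w^{\mathrm T}(I+\lambda A)^{-1}w\}^{-1}\ge1+\lambda w^{\mathrm T}Aw/2.$$
There is $c\in(0,1]$, depending only on $\alpha$, such that $E\ell(\sqrt{1+x}\,\xi_0)\ge\alpha+cx$ for $x\in[0,1]$. For $v\sim N(0,\Gamma)$ we have $E\|v\|^4\le3\lambda^2b^4$. Lemma A2 and Markov's inequality give
$$R^\circ(D,\ell,\kappa b)\ge\alpha+c\lambda F/2-3\lambda^2/\kappa^4.$$
At $\lambda=c\kappa^4F/12$, the right side equals $\alpha+c^2\kappa^4F^2/48$. Now apply Theorem 1(i).

**Part (ii).** Necessity follows from part (i) along a subsequence. For sufficiency, suppose that $F\to0$.

Let $\mathcal H_1$ be spanned by the eigenvectors of $\Sigma_D$ with eigenvalue above $\sqrt F/b^2$, and let $j$ be its dimension. If $j\ge b^2$, the choice $A=(b^2/j)P_{\mathcal H_1}$ would give $F>\sqrt F$, which is impossible. Thus $j<b^2$.

Let $\mathcal H$ be spanned by $\mathcal H_1$ and the columns of $X_{\mathcal K}$, and put $u=(I-P_{\mathcal H})w$. The projection $P_{\mathcal H}-P_{\mathcal K}$ has rank at most $j$, so
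$$E(1-\|u\|^2)\le E\|P_{\mathcal K}w\|^2+F\to0.$$
In experiment (2), use $\hat t=u^{\mathrm T}y^\circ/\|u\|^2$, with $\hat t=0$ if $u=0$. For $u\neq0$,
$$\hat t-t=(u^{\mathrm T}\xi+u^{\mathrm T}v)/\|u\|^2,\qquad u^{\mathrm T}\xi/\|u\|\sim N(0,1).$$
The vector $v'=(I-P_{\mathcal H})v$ is orthogonal to $\mathcal H_1$, so
$$E(u^{\mathrm T}v)^2=v'^{\mathrm T}\Sigma_Dv'\le\sqrt F\,r^2/b^2.$$
For any $r=O(b)$, Slutsky's lemma shows that $\hat t-t$ converges in law to $N(0,1)$ along every parameter sequence. Since $\Phi$ is continuous, the distribution functions converge uniformly in their argument and in the parameters. Theorem 1(ii) transfers this conclusion to the output of Algorithm 1. $\square$

### B.3 Proof of Theorem 3

Theorem 1 and Lemma A2 apply to bounded losses after rescaling. For $0<\lambda\le1$ we have $V(w,\lambda\Gamma)\ge\lambda V(w,\Gamma)$. Consequently,
$$\rho_B(r)\le(r/b)^2\rho_B(b)\qquad\text{for }r\ge b.\tag{S1}$$

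**Step 1 (Upper bound).** Consider rules for (2) that do one of two things at each assignment. They either report $u^{\mathrm T}y^\circ$ for a vector $u$ satisfying the constraints in $V$, or report zero. Charge the first choice $u^{\mathrm T}(I+\Gamma)u$ and the second $B$.

The expected charge is affine in $\Gamma$. At $\Gamma=vv^{\mathrm T}$ it bounds the rule's risk under $\ell_B$. For fixed $\Gamma$, its infimum over rules is $E\min\{V(w,\Gamma),B\}$. Applying (F4) to finite mixtures of rules gives $R^\circ(D,\ell_B,r)\le\rho_B(r)$.

Use this with $B^2$ in place of $B$, together with Theorem 1(ii) and (S1). Since $\eta$ is arbitrary and $\rho_{B^2}\le B^2$, the upper bound follows.

**Step 2 (Lower bound).** As in Pinsker (1980), we use a Gaussian prior that concentrates inside the ball.

Take any $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le b^2$. Replacing it by $(I-P_{\mathcal K})\Gamma(I-P_{\mathcal K})$ preserves $V$ and does not increase the trace. After this replacement,
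$$1/V(w,\Gamma)=\tilde w^{\mathrm T}(I+\Gamma)^{-1}\tilde w,\qquad \tilde w=(I-P_{\mathcal K})w.$$
Cap the eigenvalues of $\Gamma$ at $b$ to obtain $\Gamma'$. Then $1/V(w,\Gamma')\le1/V(w,\Gamma)+1/b$. For fixed $\kappa\in(0,1)$, it follows that
$$\min\{V(w,\kappa^4\Gamma'),B\}\ge\frac{\kappa^4}{1+B/b}\min\{V(w,\Gamma),B\}.$$

For $v\sim N(0,\kappa^4\Gamma')$, the variable $\|v\|^2$ has mean at most $\kappa^4b^2$ and variance at most $2b^3$. Hence $P(\|v\|>\kappa b)=O(1/b)$, uniformly in $\Gamma$. Also, $E\ell_{B^2}(\sqrt x\,\xi_0)\ge\psi(B)\min(x,B)$ for every $x\ge0$. Lemma A2 now yields
$$R^\circ(D,\ell_{B^2},\kappa b)\ge\kappa^4\psi(B)\rho_B(b)-o(1).$$
Apply Theorem 1(i) and let $\kappa\uparrow1$. $\square$

### B.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $P$ project onto the span of the possible contrasts. The choice $A=\min(1,b^2/K)P$ gives $F_D(b^2)\ge\min(1,b^2/K)$. Since $n/2\le\nu\le n$, necessity follows from Theorem 2(i).

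If $\Sigma_D=P/K$, then $F_D(b^2)\le b^2/K$, and Theorem 2(ii) gives sufficiency. With $k=0$, we have $V(w,\Gamma)\le1+w^{\mathrm T}\Gamma w$, whose mean is at most $1+b^2/K$. The choice $\Gamma=(b^2/K)P$ gives $V=1+b^2/K$ at every possible $w$. The formula for $\rho_B(b)$ follows. $\square$

**Corollary 2(i).** Apply (F3) in each block. Under stratified randomization,
$$E\exp(x^{\mathrm T}w)\le\exp(C_0\|x\|^2/n),$$
where $C_0$ depends only on $c$. Let $0\preceq A\preceq I$. Substitute $x=\{n/(4C_0)\}^{1/2}A^{1/2}g$, and average over $g\sim N(0,I)$:
$$E\exp\{n\,w^{\mathrm T}Aw/(8C_0)\}\le E\exp(g^{\mathrm T}Ag/4)\le\exp(\operatorname{tr}A).$$
Conditioning on acceptance multiplies the left side by at most $1/p_a$. Jensen's inequality then gives
$$F_D(x)\le8C_0\{x+\log(1/p_a)\}/n.$$
We also have $F_D(x)\le x$ and $b^2=o(n)$. The stated condition therefore implies $F_D(b^2)\to0$.

Taking $p_a=1$ and $x=1$ shows that $\|\Sigma_0\|\le8C_0/n$. Moreover, $\|P_{\mathcal K}w\|^2\le\|\Sigma_0\|\,\mathrm{Ma}$ and $E(\mathrm{Ma}\mid\mathrm{Ma}\le a)\le E(\mathrm{Ma})=k$. Hence $E\|P_{\mathcal K}w\|^2\to0$ at every threshold, and Theorem 2(ii) applies.

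**Corollary 2(ii).** Take an even number $M=n/2$ of pairs, and put $j=\lfloor\delta M\rfloor\ge1$. Let $\varsigma_m=\pm1$ record which unit of pair $m$ is treated, so that $w=\varsigma/\sqrt M$. Give the design covariate the within-pair differences
$$d_1=\tfrac34,\qquad d_2=\dots=d_{j+1}=1+\tfrac1{4j},\qquad d_m=1\quad(m>j+1).$$
Then $\mathrm{Ma}=(\sum_m\varsigma_md_m)^2/\sum_md_m^2$, and
$$\sum_m\varsigma_md_m=\sum_m\varsigma_m+\frac1{4j}\sum_{m=2}^{j+1}(\varsigma_m-\varsigma_1).$$
This sum is a multiple of $1/(4j)$, so $\mathrm{Ma}$ is either zero or at least $1/(2M^3)$. The threshold $a=n^{-4}$ therefore accepts only $\mathrm{Ma}=0$.

The first term on the right is an integer, and the second has absolute value at most $1/2$. Acceptance thus means that $\sum_m\varsigma_m=0$ and $\varsigma_1=\dots=\varsigma_{j+1}$. For large $n$,
$$p_a=2\cdot2^{-M}\binom M{M/2}\prod_{i=0}^j\frac{M/2-i}{M-i}\ge\frac{4^{-(j+1)}}{M+1}\ge e^{-\delta n}.$$

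Let $u$ be the normalized indicator of the first $j+1$ pairs. Every accepted assignment has $(u^{\mathrm T}w)^2=(j+1)/M\ge\delta$. Hence
$$\delta\min(1,b^2)\le F_D(b^2)\le b^2.$$
Since $P_{\mathcal K}w=0$, Theorem 2(ii) shows that oracle efficiency is attainable exactly when $b\to0$. $\square$

### B.5 Proof of Lemma B1

Choose $h\in(0,1]$ such that
$$\limsup_{n\to\infty}\Big(\frac2h+\frac32\Big)\frac{\log n}{\log p}<1-\kappa\Big(1+\frac h2\Big).\tag{S2}$$
For $\kappa=1/16$ and $p\ge n^4$, the choice $h=1$ works because $7/8<29/32$. If $\log p/\log n\to\infty$, any sufficiently small $h$ works.

Put $\gamma_0=(\kappa\log p/\nu)^{1/2}$, so that $s\gamma_0^2=\kappa L/\nu\to0$. We take $n$ large enough that $s\le n$.

**Step 1 (Candidate columns for one vector).** Fix $v$ with $\|v\|\le\kappa b$. Write $v=s\gamma_0gu$, where $\|u\|=1$ and $0\le g\le\sqrt{\kappa\log p}$.

Form $\lceil n\log^2n\rceil$ disjoint batches of $p_1=\lfloor p/\lceil n\log^2n\rceil\rfloor$ columns each. Call a column $X_j$ *eligible* if $u^{\mathrm T}X_j\in[g,g+s^{-1/2}]$. This event has probability at least
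$$\pi_0=n^{-1/2}\phi(\sqrt{\kappa\log p}+1).$$
Put
$$q=\lfloor p_1\pi_0/2\rfloor=p^{1-\kappa/2-o(1)}n^{-3/2}\to\infty.$$
By Chebyshev's inequality, a given batch contains at least $q$ eligible columns with probability tending to one, uniformly in $v$.

Take the first $q$ of them. Given all the values $u^{\mathrm T}X_j$, their projections $W_1,\dots,W_q$ onto $u^\perp$ are independent standard Gaussian vectors. Apply Lemma A1 with $d=\nu-1$. By (S2),
$$n^2\chi\le\big\{n^{2/h+3/2}\,p^{-1+\kappa(1+h/2)+o(1)}\big\}^h\to0.$$
Call the batch *successful* if it has $q$ eligible columns and the total variation in Lemma A1 is at most $4\sqrt\chi$. By Markov's inequality, each batch succeeds with probability at least $1/2$ for large $n$.

**Step 2 (The prior).** In a successful batch, draw $s$ of the $q$ columns independently and uniformly. Add $\gamma_0$ to the corresponding entry of $\gamma$ for each draw, starting from $\gamma=0$. Then $\|\gamma\|_0\le s$.

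The component of $X\gamma$ along $u$ differs from $v$ by at most $\gamma_0\sqrt s$. By (F1), replacing it by $v$ changes the law of $X\gamma+\xi$ by at most $\gamma_0\sqrt s$.

On $u^\perp$, the law is $\hat P^{*s}*N(0,I)$. Replace the $s$ factors $\hat P$ by $N(0,\gamma_0^2I)$, one at a time. Convolution is commutative and contracts total variation, so each replacement costs at most $4\sqrt\chi$.

Finally, raise the variance along $u$ from $1$ to $1+s\gamma_0^2$, at a cost of at most $s\gamma_0^2$. The resulting law is $N\{v,(1+\kappa L/\nu)I\}$. The total cost is at most
$$\gamma_0\sqrt s+4s\sqrt\chi+s\gamma_0^2,$$
which tends to zero and does not depend on $v$.

**Step 3 (All vectors at once).** The batches are independent, so all of them fail for a given $v$ with probability at most $2^{-n\log^2n}$. The ball of radius $\kappa b$ has a $1/n$-net with at most $(1+2nb)^\nu\le e^{2n\log n}$ points. With probability tending to one, every net point has a successful batch.

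For any other $v$, use the prior of a nearest net point. By (F1), this adds at most $1/n$ to the error. $\square$

### B.6 Proof of Lemma B2

**Step 1 (Bounds that do not involve $\gamma$).** Apply (F2) with $x=\sqrt{8L}$ to at most $p^{3s}=e^{3L}$ sets of columns. This gives
$$\delta:=\max_{|T|\le3s}\|\tilde X_T^{\mathrm T}\tilde X_T/\nu'-I\|=o_p(1).\tag{S3}$$

Let $\zeta^0=\tilde X^{\mathrm T}\tilde\xi/\|\tilde\xi\|$. Unconditionally, it is $N(0,I_p)$ and independent of $G$. For a unit vector $u\in\mathbb R^d$, the variables $H_j=(\zeta_j^0)^2+(u^{\mathrm T}G_j)^2$ are independent, with $P(H_j>x)=e^{-x/2}$. Hence
$$E\exp\Big\{\frac14\sum_{j=1}^p(H_j-2\log p)_+\Big\}=(1+1/p)^p\le e.$$
Fix $\epsilon\in(0,1)$, and take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^d$ points. Outside an event of probability at most $(3/\epsilon)^de^{1-\epsilon L/4}\to0$,
$$\|\zeta_T^0\|^2+\|G_T^{\mathrm T}u\|^2\le2|T|\log p+\epsilon L$$
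for every $T$ and every net point $u$. The maximum of $\|G_T^{\mathrm T}u\|$ over the net is at least $(1-\epsilon)\|G_T\|$. Since $\epsilon$ is arbitrary,
$$\max_{|T|\le s}Q_{\zeta^0}(T)=o_p(L).\tag{S4}$$
In particular, $\|\zeta_T^0\|^2$ and $\|G_T\|^2$ are at most $6L$ for all $|T|\le2s$, with probability tending to one.

**Step 2 (Error of $\hat\theta$).** Put $\Delta=\tilde\gamma-\gamma$, which has at most $2s$ nonzero entries. The least squares inequality gives
$$(1-\delta)\nu'\|\Delta\|^2\le\|\tilde X\Delta\|^2\le2\|\tilde\xi\|\,\Delta^{\mathrm T}\zeta^0.$$
Thus $\sup_\gamma\sqrt{\nu'}\|\Delta\|=O_p(\sqrt L)$. Write $\hat\theta=\sqrt{\nu'}\gamma+\zeta$, where
$$\zeta=\tilde X^{\mathrm T}\tilde\xi/\sqrt{\nu'}+\sqrt{\nu'}\,(I-\tilde X^{\mathrm T}\tilde X/\nu')\Delta.$$
On any $s$ coordinates, the last term has norm at most $\delta\sqrt{\nu'}\|\Delta\|=o_p(\sqrt L)$, uniformly in $\gamma$. Also, $\|\tilde\xi\|/\sqrt{\nu'}\to1$ in probability.

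By (S3) and (S4), there is therefore an event $\Omega$, not depending on $\gamma$ and of probability tending to one, on which three bounds hold for every $\gamma$. First, $\delta\le1$. Second, the last term in $\zeta$ has norm at most $\eta\sqrt L/2$ on any $s$ coordinates. Third,
$$Q_\zeta(T)\le\eta^2L\qquad\text{for all }|T|\le s.\tag{S5}$$

Let $\mathcal S$ be the support of $\gamma$. When $\delta\le1$, we have $E(\|\tilde X_{\mathcal S}^{\mathrm T}\tilde\xi\|^2/\nu'\mid\tilde X,G)\le2s$. By Markov's inequality, the bound
$$\|\zeta_{\mathcal S}\|\le\eta\sqrt L\tag{S6}$$
holds together with (S5), except with conditional probability at most
$$P(\Omega^c\mid\tilde X,G)+\frac{8}{\eta^2\log p}.$$
This quantity does not depend on $\gamma$, and its expectation tends to zero. It remains to derive the error bound from (S5) and (S6).

**Step 3 (Selection).** Since $\hat\theta=\zeta$ outside $\mathcal S$, (S5) gives $\Psi(\mathcal S)\le\eta^2L$. Comparing $\hat{\mathcal A}$ with $\mathcal S$ yields
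$$\Psi(\hat{\mathcal A})\le\eta^2L+\eta L\le2\eta L.$$

Put $T_1=\hat{\mathcal A}\setminus\mathcal S$ and $T_2=\mathcal S\setminus\hat{\mathcal A}$. The function $Q_{\hat\theta}$ is subadditive over disjoint sets, because $\|G_T\|^2=\|\sum_{j\in T}G_jG_j^{\mathrm T}\|$. A set disjoint from $\hat{\mathcal A}\cap\mathcal S$ splits into a set disjoint from $\hat{\mathcal A}$ and a subset of $T_1$. By (S5),
$$\Psi(\hat{\mathcal A}\cap\mathcal S)\le\Psi(\hat{\mathcal A})+\eta^2L.$$
Comparing $\hat{\mathcal A}$ with $\hat{\mathcal A}\cap\mathcal S$ now gives $|T_1|\log p\le\eta L$.

**Step 4 (Error bound).** We have
$$\sqrt{\nu'}\,G(\hat\gamma-\gamma)=G_{T_1}\zeta_{T_1}-G_{T_2}\hat\theta_{T_2}+G_{\mathcal S}\zeta_{\mathcal S}.$$
For every $x$ and $T$,
$$\|G_Tx_T\|\le\tfrac12(\|G_T\|^2+\|x_T\|^2)=\tfrac12Q_x(T)+|T|\log p.$$
The first term therefore has norm at most $\eta^2L/2+\eta L\le2\eta L$. The second has norm at most $\Psi(\hat{\mathcal A})/2+L\le(1+\eta)L$. By (S5), $\|G_{\mathcal S}\|^2\le3L$, so (S6) bounds the third by $2\eta L$. The three bounds sum to $(1+5\eta)L$. $\square$
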